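# Error estimation at critical multipliers in nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The KKT residual of a nonlinear program bounds the primal-dual error under the second-order sufficient condition, but not near a critical multiplier. For each integer $q\ge2$, an estimator $E_q$ is constructed from derivatives of order less than $q$. Consider a local minimizer at which the data are $q$ times differentiable, a multiplier exists, and the larger of the objective gap and the constraint violation grows with order $q$. Near such a point, $E_q$ is equivalent to the primal-dual error, uniformly over bounded sets of multipliers, critical or not. No constraint qualification is needed. For $C^q$ problems, $E_q$ gives an error bound whenever any admissible estimator does; admissible means that the estimator uses local information and is locally bounded by a multiple of the distance to the KKT set on every such problem. For $C^2$ data, the multipliers at which $E_2$ fails are characterized algebraically. Near a KKT point, $E_2$ can be evaluated to within an explicit factor by logarithmically many convex quadratic programs.

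**Keywords** Error bounds · KKT conditions · Critical multipliers · Growth conditions · Degenerate nonlinear programming

## 1 Introduction

A residual is a good measure of error only when it grows linearly away from the solution. For the equation $h(x)=x^2=0$, the residual is the square of the error. The step $-h(x)/h'(x)$ that solves the linearized equation has the correct size, however, so first derivatives contain information that the residual misses. We determine how far this observation can be taken for the nonlinear program

$$\min\{f(x): h(x)=0,\ g(x)\ge0,\ x\in\mathbb R^n\},\tag{1.1}$$

where $f$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^l$ are continuously differentiable.

Write $G=(h,-g)$, $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^l$, and $z=(x,y)$. With $\Phi$ denoting the componentwise minimum, define

$$\mathcal L(z)=f(x)+y^{\mathsf T}G(x),\qquad R(z)=\big(h(x),\Phi(g(x),\mu)\big).$$

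The Karush/Kuhn-Tucker (KKT) conditions are

$$\nabla_x\mathcal L(z)=0,\qquad R(z)=0.\tag{1.2}$$

Let $\mathcal Z$ be their solution set, and let $\mathcal M=\{y:(x^*,y)\in\mathcal Z\}$ be the set of multipliers at a given point $x^*$. We seek an estimator $E$ such that

$$\Delta(z):=\|x-x^*\|+\operatorname{dist}(y,\mathcal M)\le cE(z)\tag{1.3}$$

for $z$ near a KKT point $z^*=(x^*,y^*)$.

Using the stability theory of Hager and Gowda [12], Hager and Mico-Umutesi [13, Theorem 3.1] prove (1.3) for

$$E_1(z)=\sqrt{\|\nabla_x\mathcal L(z)\|^2+\|R(z)\|^2}$$

when the second-order sufficient condition holds with the multiplier $y^*$. The exact range of validity of this estimator is known. It satisfies (1.3) if and only if $y^*$ is *noncritical*, a notion recalled in Sect. 5; see Izmailov and Solodov [17] and Izmailov et al. [16]. Mordukhovich and Sarabi [19] treat nonpolyhedral systems, and Wu et al. [23] give a recent application. Critical multipliers are hard to avoid. In particular, the minimization of $E_1$ over $y$ proposed in [13] can select one, even when the hypotheses of [13] hold (see Sect. 7).

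Further progress therefore requires a different estimator. For an integer $q\ge2$, put

$$\rho_q(z)=\max\big\{\|\nabla_x\mathcal L(z)\|^{1/(q-1)},\ \|R(z)\|^{1/q}\big\}.$$

Given $z=(x,y)$, let $\tilde\rho_q$ be the same function for the model problem in which $f$, $h$, and $g$ are replaced by their Taylor polynomials of degree $q-1$ at $x$. Our estimator is

$$E_q(z)=\min_{z'}\ \max\big\{\|z'-z\|,\ \tilde\rho_q(z')\big\}.\tag{1.4}$$

The minimum is attained, and it is zero exactly when $z\in\mathcal Z$. The estimator $E_2$ uses the same function values and gradients as $E_1$. It is the least $t$ such that, within distance $t$ of $z$, the linearized problem has a point with stationarity error at most $t$ and with feasibility and complementarity error at most $t^2$.

Our main result, Theorem 3.1, assumes $q$-fold differentiability at $x^*$, the existence of a multiplier, and a growth condition of order $q$. It shows that $E_q$ and $\Delta$ bound each other, up to constants, for $x$ near $x^*$ and $y$ in any bounded set. For $q=2$, these hypotheses are strictly weaker than those of [13], and the conclusion holds near every multiplier. For analytic data, some $q$ applies at every strict local minimizer that has a multiplier. The constant in the bound for $\|x-x^*\|$ is explicit and does not involve the conditioning of the constraints.

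We then show that no other estimator of a broad class has a larger range of validity. For $C^q$ data, if (1.3) holds for any estimator that is admissible in the sense of Sect. 4, then it holds for $E_q$ (Theorem 4.1). When the $\ell_1$ penalty function is exact, the growth condition is necessary for admissible estimators to succeed at all multipliers (Theorem 4.2). For $C^2$ data, $E_2$ fails precisely when some critical direction is also feasible and complementary to second order (Theorem 5.1). This obstruction is exceptional: it is absent at all multipliers once $\frac\epsilon2\|x-x^*\|^2$ is added to $f$, for all but finitely many $\epsilon$ (Theorem 5.2).

Several earlier results are close to ours. Gfrerer and Klatte [11] prove square root stability estimates under second-order conditions. Drusvyatskiy and Lewis [10] and Drusvyatskiy et al. [9] show that the step obtained by minimizing a Taylor-like model bounds the primal error when the subdifferential is metrically subregular. We borrow their idea of certifying a point by a nearby, nearly stationary point. Subregularity is linked to quadratic growth in [7, 8], and to growth of any order for continuous semialgebraic functions by Phạm [21].

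Applied to an exact penalty function, these results already give a primal estimate under quadratic growth, provided the penalty parameter is large enough. By comparison, (1.4) has no penalty parameter, treats arbitrary bounded multiplier estimates and all orders of growth, and can succeed when the penalty function is not exact for any parameter. To our knowledge, the comparison with all admissible estimators and the characterization in Sect. 5 are new. The exponents in $\rho_q$ and the perturbation argument of Sect. 4 are adapted from work on sufficiency of jets by Bochnak and Łojasiewicz [5] and Kuo [18].

Section 2 gives the assumptions and two preliminary inequalities, and Sect. 3 derives the error bound. Section 4 compares $E_q$ with other estimators, while Sect. 5 characterizes the multipliers at which $E_2$ fails. Section 6 explains how to evaluate $E_2$ and how to estimate the multiplier. Examples appear in Sect. 7.

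**Notation** *Gradients are row vectors, $D^j$ is the $j$th derivative, and $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map. We write $r=\|x-x^*\|$, $r_k=\|x_k-x^*\|$, and $\mathcal A=\{i:g_i(x^*)=0\}$. The constraint violation is $v(x)=\|(h(x),\Phi(g(x),0))\|$, and it satisfies $v(x)\le\|R(x,y)\|$ for all $y$. A tilde refers to the Taylor model in (1.4). The constant $C$ may change from line to line.*

## 2 Growth and stability inequalities

Fix an integer $q\ge2$ and a feasible point $x^*$. We use the following assumptions.

B1. $f$ and $G$ are $q-1$ times continuously differentiable near $x^*$, and $q$ times differentiable at $x^*$.

B2. There is $\alpha>0$ such that $\max\{f(x)-f(x^*),v(x)\}\ge\alpha\|x-x^*\|^q$ for $x$ near $x^*$.

B3. $\mathcal M$ is nonempty.

For $q=2$, assumption (B2) follows from (B1) and the classical Fritz John form of the second-order sufficient condition [6, 15]. To state it, let

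$$\mathcal C=\{w:\nabla f(x^*)w\le0,\ \nabla h(x^*)w=0,\ \nabla g_i(x^*)w\ge0\text{ for }i\in\mathcal A\}.$$

The condition requires that for each nonzero $w\in\mathcal C$ there be a function $\ell=\lambda_0f+y^{\mathsf T}G$ with

$$\lambda_0\ge0,\quad\mu\ge0,\quad\mu^{\mathsf T}g(x^*)=0,\quad\nabla\ell(x^*)=0,\quad w^{\mathsf T}\nabla^2\ell(x^*)w>0.\tag{2.1}$$

Indeed, if (B2) fails, there are $x_k\to x^*$ with $r_k>0$ and $\max\{f(x_k)-f(x^*),v(x_k)\}=o(r_k^2)$. A limit point $w$ of $(x_k-x^*)/r_k$ lies in $\mathcal C$. The corresponding $\ell$ satisfies $\ell(x_k)-\ell(x^*)\le o(r_k^2)$, contrary to (2.1). The hypothesis of [13] is the special case where $\lambda_0=1$ and a single $y^*$ serves for all $w$.

For larger $q$, recall the Łojasiewicz inequality [3, Theorem 6.4]: near a zero of a continuous subanalytic function $\theta\ge0$, there are an integer $p$ and a constant $C$ with

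$$\operatorname{dist}(\cdot,\theta^{-1}(0))^p\le C\theta.\tag{2.2}$$

Thus, for analytic data, every strict local minimizer satisfies (B2) for some $q$.

Our first lemma is a constrained version of the Bochnak–Łojasiewicz inequality [5]. The proof uses the usual curve selection method; compare [21, Lemma 4.1].

**Lemma 2.1** *Suppose that $f$ and $G$ are polynomials and $N>0$. For $x$ near $x^*$ and all $\|y\|\le N$,*

$$f(x)-f(x^*)\le2\|x-x^*\|\,\|\nabla_x\mathcal L(z)\|+2N\|R(z)\|.\tag{2.3}$$

*Proof* The set $W$ of points with $\|y\|\le N$ that violate (2.3) is semialgebraic. If the lemma is false, its closure contains a point $(x^*,y_0)$. The curve selection lemma [4, Proposition 8.1.13] gives an arc $z(s)$, analytic near $s=0$, with $z(0)=(x^*,y_0)$ and $z(s)\in W$ for small $s>0$.

The function $\phi(s)=f(x(s))-f(x^*)$ is positive for small $s>0$, so $\phi(s)=as^k+O(s^{k+1})$ with $a>0$ and $k\ge1$. Both terms on the right of (2.3) are then $O(s^k)$. Since $f$ is locally Lipschitz, $x(s)-x^*$ vanishes to some order $j\le k$. Hence

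$$s\|\dot x\|\le(k+o(1))\|x-x^*\|.$$

On a small interval $[0,s_0)$, each $\Phi_i$ coincides with one of the analytic functions $g_i(x(s))$ and $\mu_i(s)$. Thus $R(z(s))$ agrees there with an analytic function that is $O(s^k)$, and

$$s\|\dot R\|=k\|R\|+o(s^k).$$

Differentiating along the arc gives

$$\dot\phi=\nabla_x\mathcal L\,\dot x-\lambda^{\mathsf T}\dot h+\mu^{\mathsf T}\dot g.$$

If $\Phi_i=g_i$ on the interval, then $\mu_i\dot g_i=\mu_i\dot\Phi_i$. Otherwise $\mu_i=\Phi_i=O(s^k)$, and so $\mu_i\dot g_i=O(s^k)$. Therefore $\dot\phi\le\|\nabla_x\mathcal L\|\|\dot x\|+N\|\dot R\|+O(s^k)$. Multiplying by $s$ and using $z(s)\in W$, we obtain

$$s\dot\phi\le k\big(\|x-x^*\|\|\nabla_x\mathcal L\|+N\|R\|\big)+o(s^k)\le\tfrac k2\phi+o(s^k).$$

This contradicts $s\dot\phi=k\phi+o(s^k)$. □

The second lemma reduces the dual error to the primal error.

**Lemma 2.2** *Suppose that* (B1) *and* (B3) *hold and $M>0$. There is $C$ such that, for $x$ near $x^*$ and $\|y\|\le M$,*

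$$\Delta(z)\le C\big(r+E_1(z)\big)\quad\text{and}\quad E_1(z)\le CE_q(z).$$

*Proof* The set $\mathcal M$ is defined by the linear system

$$\nabla_x\mathcal L(x^*,y)=0,\qquad\mu_i\ge0\ \ (i\in\mathcal A),\qquad\mu_i=0\ \ (i\notin\mathcal A).$$

By Hoffman's theorem [14], $\operatorname{dist}(y,\mathcal M)$ is at most a constant times the violation of this system. For $i\in\mathcal A$, the violation is $|\Phi_i(g(x^*),\mu)|$. For $i\notin\mathcal A$, it is $|\mu_i|\le\max\{1,M/g_i(x^*)\}\,|\Phi_i(g(x^*),\mu)|$. Hence

$$\operatorname{dist}(y,\mathcal M)\le CE_1(x^*,y)\le C\big(r+E_1(z)\big).$$

For the second inequality, we may assume $t=E_q(z)\le1$, since $E_1$ is bounded on the set considered. The map $(\nabla_x\tilde{\mathcal L},\tilde R)$ is Lipschitz on the unit ball around $z$, with a constant independent of $z$. Its norm is $E_1(z)$ at $z$, and at most $t^{q-1}+t^q\le2t$ at a minimizer $z'$ in (1.4). Since $\|z'-z\|\le t$, the inequality follows. □

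## 3 Error associated with $E_q$

Assume (B1) and (B2), fix $M>0$, and set

$$\beta=\max\{\|D^qf(x^*)\|,\|D^qG(x^*)\|\}.$$

A bar will refer to the polynomial problem formed from the Taylor polynomials of degree $q$ at $x^*$. Lemma 2.1 applies to this problem, so we first compare it with the model in (1.4). Throughout this section, $o(\cdot)$ refers to $r\to0$ and is uniform in the other variables.

Let $F$ be $f$ or $G$. By (B1), $D^j(F-\bar F)(x)=o(r^{q-j})$ for $0\le j\le q-1$. The polynomial $\tilde F$ is the sum of the expansions of $\bar F$ and of $F-\bar F$ to degree $q-1$ at $x$. The first of these has the value $\bar F(x')-D^qF(x^*)[x'-x]^q/q!$ at $x'$. Consequently, whenever $\|x'-x\|\le t\le r$,

$$\|\tilde F(x')-\bar F(x')\|\le\beta t^q+o(r^q),\qquad\|\nabla\tilde F(x')-\nabla\bar F(x')\|\le\beta t^{q-1}+o(r^{q-1}).\tag{3.1}$$

Now let $0<r\le1$ and $\|y\|\le M$. Put $t=E_q(z)$, and let $z'=(x',y')$ attain the minimum in (1.4). We consider two cases.

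Case 1: $t>r/2$. Then $r<2t$, which is the desired type of bound.

Case 2: $t\le r/2$. Then $\|y'\|\le N:=M+1$, and $r'=\|x'-x^*\|$ satisfies $t\le r/2\le r'\le3r/2$. The residual $R$ is Lipschitz with constant 1 as a function of the value of $G$. Hence $\tilde\rho_q(z')\le t$ and (3.1) give

$$\|\nabla_x\bar{\mathcal L}(z')\|\le\big(1+(1+N)\beta\big)t^{q-1}+o(r^{q-1}),\qquad\|\bar R(z')\|\le(1+\beta)t^q+o(r^q).\tag{3.2}$$

At $x'$, both $f-\bar f$ and $G-\bar G$ are $o(r^q)$. We apply (B2) at $x'$, then Lemma 2.1, and finally (3.2) with $t\le r'$:

$$\begin{aligned}\alpha(r')^q&\le\max\{\bar f(x')-\bar f(x^*),\|\bar R(z')\|\}+o(r^q)\\&\le2r'\|\nabla_x\bar{\mathcal L}(z')\|+2N\|\bar R(z')\|+o(r^q)\\&\le4(M+2)(1+\beta)\,r't^{q-1}+o(r^q).\end{aligned}$$

For small $r$, the last term is at most $\alpha(r')^q/5$. It follows that

$$(r')^{q-1}\le\frac{5(M+2)(1+\beta)}{\alpha}\,t^{q-1}.$$

Since $r\le r'+t$, in both cases we have $r\le c_0E_q(z)$, where

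$$c_0=2+\left(\frac{5(M+2)(1+\beta)}{\alpha}\right)^{1/(q-1)}.\tag{3.3}$$

This is also true when $r=0$.

If (B3) holds as well, Lemma 2.2 yields $\Delta(z)\le CE_q(z)$. For the reverse inequality, take $z'=(x^*,\hat y)$ in (1.4), where $\hat y$ is the projection of $y$ on $\mathcal M$. These projections are bounded, and $z'$ is a KKT point of the barred problem. By (3.1) with $t=r$, we have $\tilde\rho_q(z')\le Cr$. Also $\|z'-z\|\le\Delta(z)$, so $E_q(z)\le C\Delta(z)$. We have proved the main result.

**Theorem 3.1** *Suppose that* (B1) *and* (B2) *hold at a feasible point $x^*$ of (1.1). For every $M>0$, there is a neighborhood $\mathcal N$ of $x^*$ such that*

$$\|x-x^*\|\le c_0E_q(x,y)\quad\text{for all }x\in\mathcal N,\ \|y\|\le M,$$

*with $c_0$ given by (3.3). If* (B3) *also holds, then $\mathcal N$ and a constant $c$ can be chosen so that, on the same set,*

$$c^{-1}E_q(x,y)\le\|x-x^*\|+\operatorname{dist}(y,\mathcal M)\le cE_q(x,y).$$

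In particular, under the hypotheses of [13, Theorem 3.1], the estimator $E_2$ satisfies (1.3) near every multiplier at $x^*$, whether or not the second-order condition holds with that multiplier.

## 4 Comparison with other estimators

In this section, all problems have $C^q$ data on $\mathbb R^n$, with $n$, $m$, and $l$ fixed. An estimator is a rule that assigns a function $E(z)\ge0$ to each such problem. Since the constant $E=1$ satisfies (1.3), a comparison requires some restriction. We call an estimator *admissible* if it has two properties.

P1. If the data of two problems agree near $x$, then their estimates agree at $(x,y)$ for every $y$.

P2. Near each KKT point of each problem, $E(z)\le C\operatorname{dist}(z,\mathcal Z)$. The constant and the neighborhood may depend on the problem and the point.

Property (P2) holds if $E$ is locally Lipschitz in $z$ and vanishes on $\mathcal Z$, so $E_1$ is admissible. In general, an admissible estimator need not be continuous or computable, and it may use all the derivatives that exist at $x$.

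For $z$ and $z'$ in a bounded set, Taylor's theorem shows that $\nabla_x\tilde{\mathcal L}(z')-\nabla_x\mathcal L(z')=O(\|x'-x\|^{q-1})$ and $\tilde R(z')-R(z')=O(\|x'-x\|^q)$. Thus

$$\rho_q(z')\le C\max\{\|z'-z\|,\tilde\rho_q(z')\},\qquad\tilde\rho_q(z')\le C\max\{\|z'-z\|,\rho_q(z')\}.\tag{4.1}$$

The second inequality, with $z'$ a KKT point nearest to $z$, shows that $E_q$ is admissible.

In the next theorem, $x^*$ need not be a minimizer or an isolated stationary point. The choice $S=\{x^*\}\times\mathcal M$ corresponds to (1.3).

**Theorem 4.1** *Let the data be $C^q$, let $z^*\in\mathcal Z$, and let $\{x^*\}\times\mathcal M\subset S\subset\mathcal Z$. The following statements are equivalent, where each inequality is to hold near $z^*$ for some constant $c$.*

(a) $\operatorname{dist}(z,S)\le cE_q(z)$.

(b) $\operatorname{dist}(z,S)\le cE(z)$ *for some admissible estimator $E$.*

(c) $\operatorname{dist}(z,S)\le c\rho_q(z)$.

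*Proof* Since $E_q$ is admissible, (a) implies (b). Assume (c), and let $z'$ attain $t=E_q(z)$. By (P2), $z'\to z^*$ as $z\to z^*$. Hence (4.1) gives $\operatorname{dist}(z,S)\le t+c\rho_q(z')\le Ct$, which is (a).

Suppose now that (c) fails. We construct a second problem that has KKT points relatively far from $S$, and that agrees with the given problem at points close to them.

There are $z_k\to z^*$ with $\delta_k=\operatorname{dist}(z_k,S)>0$ and $\tau_k=\rho_q(z_k)=o(\delta_k)$. For large $k$ we have $E_1(z_k)\le2\tau_k$, so Lemma 2.2 gives $\delta_k\le C(r_k+\tau_k)$. It follows that $r_k>0$ and $\delta_k=O(r_k)$. Choose $s_k>0$ with

$$\tau_k=o(s_k),\qquad s_k=o(\delta_k).$$

After passing to a subsequence, we may assume $s_k\le r_k/8$ and $r_{k+1}\le r_k/4$. The closed balls with centers $x_k$ and radii $3s_k$ are then disjoint and do not contain $x^*$. Define

$$\varphi_k=\Phi(g(x_k),\mu_k),\qquad z_k^\circ=(x_k,\lambda_k,\mu_k-\varphi_k),\qquad p_k=\nabla_x\mathcal L(z_k^\circ).$$

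Then $\|h(x_k)\|\le\tau_k^q$, $\|\varphi_k\|\le\tau_k^q$, and $p_k=O(\tau_k^{q-1})$.

Let $\psi$ be a smooth function, supported in the unit ball and equal to 1 near the origin. Put $\psi_k(x)=\psi((x-x_k)/s_k)$, and define new data by

$$\begin{aligned}f^\circ(x)&=f(x)-\sum_k\psi_k(x)\,p_k(x-x_k),\\h^\circ(x)&=h(x)-\sum_k\psi_k(x)\,h(x_k),\\g^\circ(x)&=g(x)-\sum_k\psi_k(x)\,\varphi_k.\end{aligned}$$

For $0\le j\le q$, the $j$th derivative of the $k$th term in each series is uniformly $o(s_k^{q-j})$. The supports are disjoint, so the series converge in the $C^q$ norm. Their sums vanish at $x^*$, together with all derivatives up to order $q$. Thus the new problem is $C^q$ and has $z^*$ as a KKT point. Each $z_k^\circ$ is also a KKT point of the new problem, because

$$\nabla_x\mathcal L^\circ(z_k^\circ)=p_k-p_k=0,\qquad h^\circ(x_k)=0,\qquad\Phi(g(x_k)-\varphi_k,\mu_k-\varphi_k)=0.$$

Obtain $\hat z_k$ from $z_k^\circ$ by moving the $x$ component a distance $2s_k$ in any direction. The two problems agree near $\hat x_k$. Let $E$ and $E^\circ$ be the functions that an admissible estimator assigns to them. By (P1), and by (P2) for the new problem at $z^*$,

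$$E(\hat z_k)=E^\circ(\hat z_k)\le C\|\hat z_k-z_k^\circ\|=2Cs_k=o(\delta_k).$$

On the other hand, $\operatorname{dist}(\hat z_k,S)\ge\delta_k-2s_k-\tau_k^q=(1-o(1))\delta_k$. Since $\hat z_k\to z^*$, statement (b) fails. □

The theorem remains true if (P1) and (P2) are required only for problems with $g(x)=x$, the form used in [13]. In that case, first replace $(x_k,\mu_k)$ by $(x_k-\varphi_k,\mu_k-\varphi_k)$. This displacement is $O(\tau_k^q)$, so it preserves $\tau_k=o(\delta_k)$. It also makes $\varphi_k=0$, and the construction then leaves $g$ unchanged.

For analytic data, (2.2) applies with $\theta=E_1$. Since $E_1\le2\rho_q^{q-1}$ when $\rho_q\le1$, statement (c) holds with $S=\mathcal Z$ for all $q\ge p+1$. Thus, near any KKT point of an analytic problem, $E_q$ is equivalent to $\operatorname{dist}(\cdot,\mathcal Z)$ for all sufficiently large $q$.

We next show that (B2) cannot be weakened at a minimizer of an exact penalty function. This covers, for example, all local minimizers that satisfy the Mangasarian–Fromovitz constraint qualification [6]. Let $v_1(x)=\|(h(x),\Phi(g(x),0))\|_1$.

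**Theorem 4.2** *Let the data be $C^q$, and let the feasible point $x^*$ be a local minimizer of $f+\sigma v_1$ for some $\sigma\ge0$. Then* (B2) *holds if and only if, for every $y^*\in\mathcal M$, some admissible estimator satisfies (1.3) near $(x^*,y^*)$.*

*Proof* The first-order conditions for $f+\sigma v_1$ give (B3), so one direction follows from Theorem 3.1. Suppose that (B2) fails. Then there are $x_k\to x^*$ with $r_k>0$, and positive numbers $\epsilon_k\to0$, such that

$$f(x_k)+(\sigma+1)v_1(x_k)\le f(x^*)+\epsilon_k^2r_k^q.$$

Choose a closed ball around $x^*$ on which $f+\sigma v_1\ge f(x^*)$. Let $x_k'$ minimize

$$f(x)+(\sigma+1)v_1(x)+\epsilon_kr_k^{q-2}\|x-x_k\|^2$$

over this ball. Comparison with the value at $x_k$ gives

$$v_1(x_k')+\epsilon_kr_k^{q-2}\|x_k'-x_k\|^2\le\epsilon_k^2r_k^q.$$

Hence $v(x_k')=o(r_k^q)$ and $\|x_k'-x_k\|=o(r_k)$. In particular, $x_k'$ is interior for large $k$.

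The first-order conditions at $x_k'$ provide $y_k$ with $\|y_k\|_\infty\le\sigma+1$, $\mu_k\ge0$, $\mu_{ki}=0$ whenever $g_i(x_k')>0$, and

$$\nabla_x\mathcal L(x_k',y_k)=-2\epsilon_kr_k^{q-2}(x_k'-x_k)^{\mathsf T}=o(r_k^{q-1}).$$

The conditions on $\mu_k$ imply $\|R(x_k',y_k)\|=v(x_k')$. Therefore $\rho_q(x_k',y_k)=o(\|x_k'-x^*\|)$. A subsequence of the $y_k$ converges to some $y^*\in\mathcal M$. At $(x^*,y^*)$, statement (c) of Theorem 4.1 fails for $S=\{x^*\}\times\mathcal M$, and hence so does (b). □

## 5 The multipliers at which $E_2$ fails

Let the data be $C^2$ and let $y^*\in\mathcal M$. We do not assume that $x^*$ is a minimizer. Put

$$J=\nabla G(x^*),\qquad Q(w)=D^2G(x^*)[w,w],\qquad H(y)=\nabla_x^2\mathcal L(x^*,y).$$

For an index set $\mathcal I$ with $\{i:\mu_i^*>0\}\subset\mathcal I\subset\mathcal A$, define two polyhedral cones in $\mathbb R^m\times\mathbb R^l$:

$$\begin{aligned}\mathcal K_{\mathcal I}&=\{(a,b):a=0,\ b_i=0\text{ for }i\in\mathcal I,\ b_i\le0\text{ for }i\in\mathcal A\},\\\mathcal D_{\mathcal I}&=\{(\xi,\nu):\nu_i=0\text{ for }i\notin\mathcal I,\ \nu_i\ge0\text{ if }\mu_i^*=0\}.\end{aligned}$$

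In this notation, $y^*$ is *critical* in the sense of [17] if there are $\mathcal I$, $w$, and $\eta$ with

$$w\ne0,\qquad H(y^*)w+J^{\mathsf T}\eta=0,\qquad Jw\in\mathcal K_{\mathcal I},\qquad\eta\in\mathcal D_{\mathcal I}.\tag{5.1}$$

We call $y^*$ *parabolically critical* if they can be chosen so that, in addition,

$$Ju+Q(w)\in\mathcal K_{\mathcal I}\quad\text{for some }u\in\mathbb R^n.\tag{5.2}$$

**Theorem 5.1** *For $C^2$ data, $E_2$ satisfies (1.3) near $(x^*,y^*)$ if and only if $y^*$ is not parabolically critical. At a parabolically critical multiplier, no estimator that is admissible for $C^2$ problems satisfies (1.3).*

*Proof* The last assertion follows from the first and Theorem 4.1. By that theorem, Lemma 2.2, and the inequality $E_1\le2\rho_2$ near $z^*$, the bound for $E_2$ fails exactly when there are $z_k\to z^*$ with

$$r_k>0,\qquad\nabla_x\mathcal L(z_k)=o(r_k),\qquad R(z_k)=o(r_k^2).\tag{5.3}$$

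Suppose that (5.1) and (5.2) hold. For small $s>0$, set $x(s)=x^*+sw+s^2u/2$ and $y(s)=y^*+s\eta$. By (5.1), $\nabla_x\mathcal L(z(s))=o(s)$, and $\mu(s)$ is nonnegative and vanishes outside $\mathcal I$. Moreover,

$$G(x(s))-G(x^*)=sJw+\tfrac12s^2\big(Ju+Q(w)\big)+o(s^2)\in\mathcal K_{\mathcal I}+o(s^2).$$

Thus $h$ and the $g_i$ with $i\in\mathcal I$ are $o(s^2)$, while the other $g_i$ are at least $-o(s^2)$. It follows that $R(z(s))=o(s^2)$, and (5.3) holds.

Conversely, assume (5.3), and let $\varphi_k=\Phi(g(x_k),\mu_k)=o(r_k^2)$. Along a subsequence, $w_k=(x_k-x^*)/r_k$ converges to a unit vector $w$, and $\mathcal I=\{i:g_i(x_k)=\varphi_{ki}\}$ is independent of $k$. Put $y_k^\circ=(\lambda_k,\mu_k-\varphi_k)$. The vector $\mu_k-\varphi_k$ is nonnegative, vanishes outside $\mathcal I$, and tends to $\mu^*$. Also $g_i(x_k)\to0$ for $i\in\mathcal I$. Hence $\{i:\mu_i^*>0\}\subset\mathcal I\subset\mathcal A$ and $y_k^\circ-y^*\in\mathcal D_{\mathcal I}$. Now

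$$o(r_k)=\nabla_x\mathcal L(x_k,y_k^\circ)^{\mathsf T}=J^{\mathsf T}(y_k^\circ-y^*)+r_kH(y^*)w+o(r_k).$$

The cone $J^{\mathsf T}\mathcal D_{\mathcal I}$ is polyhedral, hence closed, so it contains $-H(y^*)w$. This provides $\eta$.

Since $h(x_k)=o(r_k^2)$ and $g(x_k)\ge\varphi_k$, with equality on $\mathcal I$, we have $G(x_k)-G(x^*)\in\mathcal K_{\mathcal I}+o(r_k^2)$. Expanding $G$ gives

$$r_kJw_k+\tfrac12r_k^2Q(w)\in\mathcal K_{\mathcal I}+o(r_k^2).$$

Division by $r_k$ shows that $Jw\in\mathcal K_{\mathcal I}$. Division by $r_k^2/2$ shows that $Q(w)$ lies in the closure of $\mathcal K_{\mathcal I}+\operatorname{range}J$. This cone is also polyhedral, so (5.2) holds. □

The extra condition (5.2) makes failure rare. Replace $f$ by $f+\frac\epsilon2\|x-x^*\|^2$. This leaves $\mathcal M$ unchanged and adds $\epsilon I$ to $H(y)$. Fix $\mathcal I$, and delete the components of $J$, $Q$, $y$, and $\eta$ that belong to inequalities outside $\mathcal I$. If some multiplier is parabolically critical with this index set, then after scaling there is a solution $(\epsilon,y,w,\eta,u)$ of

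$$\begin{gathered}\nabla f(x^*)+y^{\mathsf T}J=0,\qquad\|w\|^2=1,\qquad Jw=0,\\Ju+Q(w)=0,\qquad H(y)w+\epsilon w+J^{\mathsf T}\eta=0.\end{gathered}\tag{5.4}$$

Every solution has $\epsilon=-w^{\mathsf T}H(y)w$. Along a differentiable path of solutions, the first three equations give $\dot y^{\mathsf T}J=0$, $\dot w^{\mathsf T}w=0$, and $J\dot w=0$. Therefore

$$-\dot\epsilon=2\dot w^{\mathsf T}H(y)w+\dot y^{\mathsf T}Q(w)=-2\epsilon\,\dot w^{\mathsf T}w-2\eta^{\mathsf T}J\dot w-\dot y^{\mathsf T}Ju=0.$$

The solution set of (5.4) is semialgebraic. It has finitely many connected components, and any two points of a component are joined by a continuous path that is differentiable except at finitely many points [4, Chap. 2]. Hence $\epsilon$ takes finitely many values on this set. There are finitely many choices of $\mathcal I$, so Theorem 5.1 gives the following result.

**Theorem 5.2** *Let the data be $C^2$ and let $\mathcal M\ne\emptyset$. For all but finitely many $\epsilon\in\mathbb R$, the estimator $E_2$ for the problem with objective $f+\frac\epsilon2\|x-x^*\|^2$ satisfies (1.3) near $(x^*,y^*)$ for every $y^*\in\mathcal M$.*

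The corresponding statement for $E_1$ is false, as the first example in Sect. 7 shows.

## 6 Evaluating $E_2$ by convex quadratic programming

Problem (1.4) is nonconvex. For $q=2$, however, sorting the multipliers removes the combinatorial difficulty. Number the inequalities so that $\mu_1\ge\dots\ge\mu_l$. For $0\le j\le l$, let $a_j$ be the square root of the optimal value of the convex quadratic program

$$\begin{aligned}\min_{d\in\mathbb R^n,\ s\ge0}\quad&\|d\|^2+s\\\text{subject to}\quad&|h_i(x)+\nabla h_i(x)d|\le s\quad(1\le i\le m),\\&g_i(x)+\nabla g_i(x)d\ge-s\quad(1\le i\le l),\\&g_i(x)+\nabla g_i(x)d\le s\quad(1\le i\le j).\end{aligned}\tag{6.1}$$

This program always has a solution. Put $b_j=\max\{\mu_{j+1},0\}$ for $j<l$, put $b_l=0$, and define

$$\hat E(z)=\max\Big\{\|\nabla_x\mathcal L(z)\|,\ \|\Phi(\mu,0)\|_\infty,\ \min_{0\le j\le l}\max\{a_j,b_j\}\Big\}.$$

The $a_j$ are nondecreasing and the $b_j$ are nonincreasing, so bisection finds the least $j$ with $a_j\ge b_j$. The inner minimum is then $\min\{a_j,b_{j-1}\}$, where $b_{-1}=\infty$. Thus $\hat E$ requires at most $1+\lceil\log_2(l+1)\rceil$ programs of the form (6.1).

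**Proposition 6.1** *Let $\kappa=\sqrt{1+m+l}\,(2+\|\nabla G(x)\|)$. Then $E_2(z)\le\kappa\hat E(z)$. If $E_2(z)\le1$, then also $\hat E(z)\le\kappa E_2(z)$.*

*Proof* For $q=2$, we have

$$\nabla_x\tilde{\mathcal L}(z')=\nabla_x\mathcal L(z)+(y'-y)^{\mathsf T}\nabla G(x).\tag{6.2}$$

Let $t=\hat E(z)$, let $j$ attain the inner minimum, and let $(d,s)$ solve (6.1). Then $\|d\|\le t$ and $s\le t^2$. Take $x'=x+d$ and $\lambda'=\lambda$, with $\mu_i'=\max\{\mu_i,0\}$ for $i\le j$ and $\mu_i'=0$ for $i>j$. Each $|\mu_i'-\mu_i|$ is at most $t$, and each component of $\tilde R(z')$ has absolute value at most $s$. Therefore

$$\|z'-z\|\le\sqrt{1+l}\,t,\qquad\|\nabla_x\tilde{\mathcal L}(z')\|\le\big(1+\sqrt l\,\|\nabla G(x)\|\big)t,\qquad\|\tilde R(z')\|\le\sqrt{m+l}\,t^2.$$

This proves the first inequality.

Now let $t=E_2(z)\le1$ be attained at $z'$. By (6.2), $\|\nabla_x\mathcal L(z)\|\le(1+\|\nabla G(x)\|)t$. Since $\|\tilde R(z')\|\le t^2$, we have $|\tilde h_i(x')|\le t^2$, $\tilde g_i(x')\ge-t^2$, and $\mu_i'\ge-t^2$. In particular, $\mu_i\ge-2t$. Let $j$ be the number of indices with $\mu_i>2t$, so that $b_j\le2t$. For $i\le j$, we have $\mu_i'>t\ge t^2$, which forces $\tilde g_i(x')\le t^2$. Hence $(x'-x,t^2)$ is feasible in (6.1), and $a_j\le\sqrt2\,t$. The second inequality follows. □

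When only $x$ is given, a multiplier estimate can be obtained from one more convex quadratic program:

$$\min\big\{\tfrac12\|\nabla_x\mathcal L(x,y)\|^2-y^{\mathsf T}G(x):\ \|y\|_\infty\le M,\ \mu\ge0\big\}.\tag{6.3}$$

This is the dual of the familiar $\ell_1$ penalty subproblem. Subproblems of this type are studied for degenerate programs by Anitescu [2] and by Oberlin and Wright [20].

Assume (B1) with $q=2$, and suppose that some $y^*\in\mathcal M$ is feasible in (6.3). Let $y$ be any solution, and put $p=\nabla_x\mathcal L(x,y)$ and $p^*=\nabla_x\mathcal L(x,y^*)=O(r)$. We compare the objective values at $y$ and $y^*$, and use $G(x)=G(x^*)+\nabla G(x)(x-x^*)+O(r^2)$:

$$\tfrac12\|p\|^2\le\tfrac12\|p^*\|^2+(y-y^*)^{\mathsf T}G(x)=-\mu^{\mathsf T}g(x^*)+(p-p^*)(x-x^*)+O(r^2).$$

Since $\mu^{\mathsf T}g(x^*)\ge0$, this gives $p=O(r)$ and then $\mu^{\mathsf T}g(x^*)=O(r^2)$. Hence $E_1(x^*,y)=O(r)$, and Lemma 2.2 at $(x^*,y)$ shows that $\operatorname{dist}(y,\mathcal M)=O(r)$. Combining this with Theorem 3.1 and Proposition 6.1, we obtain an estimate that requires no multiplier as input.

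**Theorem 6.2** *Suppose that* (B1) *and* (B2) *hold with $q=2$, and that $\|y^*\|_\infty\le M$ for some $y^*\in\mathcal M$. There is a constant $c$ such that, for $x$ near $x^*$ and every solution $y$ of (6.3),*

$$c^{-1}\hat E(x,y)\le\|x-x^*\|\le\Delta(x,y)\le c\hat E(x,y).$$

*Computing $y$ and $\hat E(x,y)$ takes at most $2+\lceil\log_2(l+1)\rceil$ convex quadratic programs.*

## 7 Examples

We start with the standard example of a critical multiplier,

$$\min\{x^2:x^2=0\}.$$

Here $\mathcal M=\mathbb R$, and the second-order sufficient condition holds with $\lambda^*=0$. Nevertheless, $E_1(x,\lambda)$ is minimized at the critical multiplier $\lambda=-1$, where its value is $x^2$. Thus $\min_\lambda E_1$ does not bound the error linearly. Adding $\epsilon x^2/2$ to the objective only moves the critical multiplier to $-1-\epsilon/2$. On the other hand, if $t=E_2(x,\lambda)$, then $|x^2+2xd|\le t^2$ for some $|d|\le t$. Hence $x^2\le2|x|t+t^2$, and

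$$|x|\le(1+\sqrt2)\,E_2(x,\lambda)\quad\text{for all }x\text{ and }\lambda.$$

The second example, of a type considered by Anitescu [1], satisfies the Mangasarian–Fromovitz condition. With $a(x)=x_1^2-x_2^2$ and $b(x)=2x_1x_2$, consider

$$\min\{x_3:\ x_3-a(x)\ge0,\ x_3+a(x)\ge0,\ x_3-b(x)\ge0,\ x_3+b(x)\ge0\}.$$

At $x^*=0$, the set $\mathcal M$ is the unit simplex, $\mathcal C=\{w:w_3=0\}$, and

$$w^{\mathsf T}H(\mu)w=2(\mu_1-\mu_2)a(w)+2(\mu_3-\mu_4)b(w).$$

This form has trace zero on $\mathcal C$, so no multiplier satisfies the hypothesis of [13]. For each nonzero $w\in\mathcal C$, however, it is positive at some vertex of $\mathcal M$. Thus (2.1) holds and Theorem 3.1 applies to $E_2$. By contrast, $E_1=\sqrt2\,s^2$ at $x=(s,0,0)$ and $\mu=(\frac14,\frac14,\frac14,\frac14)$ for small $s$.

Next, consider

$$\min\{-x_2^2:x_1^2+x_2^4=0\}.$$

The origin is the only feasible point. It does not locally minimize $f+\sigma v_1$ for any $\sigma$, and (B2) fails for $q=2$. We have $J=0$, $Q(w)=2w_1^2$, and $H(\lambda)=\operatorname{diag}(2\lambda,-2)$. The multiplier $\lambda=0$ is critical, but (5.1) forces $w_2=0$ and (5.2) forces $w_1=0$. By Theorem 5.1, $E_2$ satisfies (1.3) at every multiplier. Hence $E_2$ applies beyond the range of exact penalization, and the penalty assumption cannot be dropped from Theorem 4.2.

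The constant (3.3) is informative even for regular problems. For $\min\{x^2:\delta x=0\}$ with $\delta>0$, we have $E_1(x,-2x/\delta)=\delta|x|$. Any local bound $|x|\le cE_1$ therefore needs $c\ge1/\delta$. Theorem 3.1, with $\alpha=M=1$ and $\beta=2$, gives $|x|\le47E_2$ for every $\delta$, on a neighborhood that may depend on $\delta$.

Finally, the multipliers in Theorem 3.1 must be restricted to a bounded set. Following Robinson [22], minimize $x^2$ subject to $h(x)=0$, where $h(x)=x^6\sin(1/x)$ and $h(0)=0$. The data are $C^2$, and (B1)–(B3) hold at the origin with $q=2$. Each $x_k=1/(k\pi)$ satisfies the KKT conditions with a multiplier of magnitude $2/x_k^3$. Every admissible estimator vanishes at these KKT points, although $x_k\ne0$.

## 8 Conclusions

The failure of the KKT residual at a critical multiplier can often be overcome with the same first derivative information. Under (B1)–(B3), the estimator $E_q$ is equivalent to the primal-dual error near every multiplier, and the case $q=2$ includes all problems covered by Theorem 3.1 of [13]. For $C^q$ data, no admissible estimator gives an error bound at a point where $E_q$ does not. For $C^2$ data, the only obstruction is parabolic criticality.

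Near a KKT point, $E_2$ is evaluated to within an explicit factor by logarithmically many convex quadratic programs. For $q\ge3$, (1.4) amounts to a polynomial optimization problem, for which we do not claim an efficient algorithm. All the general bounds are local, and we have not estimated the size of their neighborhoods.
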